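# Comparison of Channels for the Denoising of Continuous-Amplitude Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question of when one memoryless channel $W$ is better than another, $V$, for denoising every signal with components in a bounded interval. Performance is measured by the sliding window denoisability under the loss $|x-\hat x|^p$, $1\le p\le2$, and $W$ satisfies mild regularity conditions. For $p<2$ there is a gap. Either $W$ is less noisy than $V$, and the ratio of the two denoisabilities never exceeds the sharp constant $2^{2-p}$, or the ratio is unbounded. For squared error, the ratio is bounded exactly when $W$ is less noisy or strictly more capable. For that loss we also determine, up to constants, the largest denoisability through $W$ of a signal with given denoisability through $V$. Under absolute error we characterize the pairs for which $W$ is never worse. As an application, sufficiently weak Gaussian noise is at least as good as a given logistic noise for every signal in mean square. Yet for each $p<2$ it is worse by an unbounded factor on some signals, however small its variance.

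## I. Introduction

Consider a signal $\mathbf x=(x_1,x_2,\ldots)$, with components in a bounded interval, that is to be acquired through one of two known memoryless channels and then denoised. Following work on finite input alphabets [2], [3], Sivaramakrishnan and Weissman [1] studied universal denoising of such signals. Their benchmark is the *denoisability*, the loss of the best sliding window scheme tuned to the clean signal. It is defined for general channels, and their experiments use additive Gaussian, multiplicative Gaussian and Rayleigh noise. Since the signal is unknown, it is natural to ask when one channel is preferable to another for all signals.

There is a large literature on ordering channels. Degradation and comparison by testing problems are treated in [4]. Körner and Marton [5] introduced the *less noisy* and *more capable* orders, and Csiszár and Körner [6] showed that secret communication is possible exactly when the eavesdropper's channel is not less noisy. Characterizations of channel orders through $\chi^2$-divergence, guessing and estimation appear in [7], [8], [9]. These works supply sufficient conditions for our problem. In particular, it follows from [7] that a less noisy channel has smaller mean squared error for every input. They do not supply necessary conditions, for two reasons:

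- They range over all auxiliary variables or decision problems, whereas a denoiser estimates the input itself under one fixed loss.
- A denoiser is charged for every component, including those that carry information about other components.

Closer to our question are studies of one code on two channels. Bustin and Shamai [10] treat the mean squared error on two Gaussian channels. Roozbehani and Polyanskiy [11] give two-point bounds on the bit error rate for two erasure channels. Kougang-Yombi and Hązła [12] develop a version of the more capable order with an additive allowance.

The present work gives necessary and sufficient conditions for general pairs of channels. Let $\omega_p(\delta)$ be the largest denoisability through $W$ among signals whose denoisability through $V$ is at most $\delta$. We obtain the following orders of magnitude.

| Relation of $W$ to $V$ | $\omega_p(\delta)$ as $\delta\downarrow0$ |
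|---|---|
| less noisy | $\delta$ |
| strictly more capable, but not less noisy | $\delta^{p/2}$ |
| not more capable | $1$ |

Absolute and squared error therefore order channels differently, even up to constant factors. This cannot happen on a fixed finite alphabet.

Section II gives the setting, and Section III the technical results behind the bounds. Section IV contains the main theorem. Section V treats comparison without a constant factor, and Section VI the stochastic setting. Section VII compares Gaussian noise with other noises, and Section VIII concludes. Proofs are in the appendices. From [1] we use only definitions.

## II. Problem Setting and Notations

We rescale the input interval to $[0,1]$. A channel $W=\{W_x\}_{x\in[0,1]}$ has densities $w_x$ with respect to a $\sigma$-finite measure on a standard Borel space, and acts independently on the components. The outputs of $W$ and $V$ are $Y$ and $Z$. Given the input, they are independent of each other and of all auxiliary variables. Logarithms are natural, and $\mathrm{TV}$ is half the $L_1$ distance. We assume that, for constants $\alpha,A>0$ and all $x,x'$:

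- **C1.** $\mathrm{KL}(W_x\|W_{x'})\le A(x-x')^2$.
- **C2.** $\mathrm{TV}(W_x,W_{x'})^2\ge\alpha(x-x')^2$.
- **C3.** The laws $V_x$ are not all equal.

Conditions C1 and C2 hold for additive Gaussian, Laplace, logistic and Cauchy noise. They also hold for multiplicative Gaussian and Rayleigh noise when the intensities are bounded away from zero.

Random inputs take finitely many values unless stated otherwise. For an observation $T$, define the Bayes envelope and its block average by
$$\mathcal U_p(X|T)=E\min_{c\in[0,1]}E\big[|X-c|^p\,\big|\,T\big],\qquad B_p(X^m|T)=\frac1m\sum_{i=1}^m\mathcal U_p(X_i|T).$$
Since errors are at most $1$, and by Jensen's inequality,
$$B_2\le B_p\le B_2^{p/2}.\tag{1}$$

Let $X_{-k}^k$ be a uniformly chosen window of $x^n$. The minimum loss of a sliding window scheme of order $k$, and the denoisability, are
$$D_{p,k}(x^n,W)=\mathcal U_p(X_0|Y_{-k}^k),\qquad D_p(\mathbf x,W)=\lim_{k\to\infty}\limsup_{n\to\infty}D_{p,k}(x^n,W).$$
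For a general loss $\Lambda$ we write $D_\Lambda$. We study
$$\omega_p(\delta)=\sup\{D_p(\mathbf x,W):D_p(\mathbf x,V)\le\delta\},\qquad \rho_p=\sup_{\delta>0}\frac{\omega_p(\delta)}\delta .$$
Thus $\rho_p$, when finite, is the least constant such that $D_p(\mathbf x,W)\le\rho_pD_p(\mathbf x,V)$ for all $\mathbf x$.

**Definition 1.** $W$ is *less noisy* than $V$ if $I(U;Y)\ge I(U;Z)$ for all finitely valued $(U,X)$. Let
$$\theta=\sup_{X\text{ nonconstant}}\frac{I(X;Z)}{I(X;Y)}.$$
$W$ is *more capable* than $V$ if $\theta\le1$, and *strictly more capable* if $\theta<1$.

A less noisy channel is more capable. Finally, define
$$\Gamma(\delta)=\sup\{I(X;Y|Q):\ I(X;Y|Q)-I(X;Z|Q)\le\delta\},\tag{2}$$
where $(Q,X)$ is finitely valued. By time sharing, $\Gamma$ is concave. It is nonnegative and nondecreasing on $[0,\infty)$, and finite by (5) below. Hence it is continuous on $(0,\infty)$, and for $r,\delta>0$,
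$$\min(1,r)\,\Gamma(\delta)\le\Gamma(r\delta)\le\max(1,r)\,\Gamma(\delta).\tag{3}$$

## III. Construction of the Extremal Signals and Preliminaries

### A. Single-letter estimates

**Lemma 1.** Let $X'$ be an independent copy of $X$, and let $1\le p\le2$. Then
$$\tfrac12E|X-X'|^p\le\mathcal U_p(X)\le2^{1-p}E|X-X'|^p,\tag{4}$$
$$\alpha\operatorname{Var}X\le I(X;Y)\le A\operatorname{Var}X,\tag{5}$$
$$\mathcal U_p(X|Y)\ge\tfrac12e^{-A}E|X-X'|^p\ge\frac{e^{-A}}A\,I(X;Y).\tag{6}$$

These bounds hold for every input law. They may therefore be applied conditionally on any side information that is independent of the output given $X$. We use this principle throughout.

### B. From blocks to individual sequences

**Lemma 2.**

(a) If $D_p(\mathbf x,V)<\delta$, then
$$D_p(\mathbf x,W)\le\sup\{B_p(X^m|Y^m):\ m\ge1,\ B_p(X^m|Z^m)\le\delta\}.$$

(b) For every $X^m$ there are a sequence $\mathbf x$ and a number $\kappa\in[\frac12,1]$ such that
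$$D_p(\mathbf x,W)\ge\kappa B_p(X^m|Y^m),\qquad D_p(\mathbf x,V)=\kappa B_p(X^m|Z^m).$$

### C. Signals whose structure is visible through one channel only

**Lemma 3.** Let $(Q,U,X)$ be finitely valued, with $I(U;Z|Q)>I(U;Y|Q)$. For every $\eta>0$ there is a block $X^m$ with
$$B_p(X^m|Z^m)\le\mathcal U_p(X|Q,U)+\eta,\qquad B_p(X^m|Y^m)\ge\mathcal U_p(X|Q,Y)-\eta.$$

### D. A single-letter bound for two-sided contexts

Write $Y_{\setminus i}$ for $Y^m$ with its $i$th component deleted. The next lemma gives the matching converse.

**Lemma 4.** If $\delta>0$ and $I(X^m;Y^m)-I(X^m;Z^m)\le m\delta$, then
$$\frac1m\sum_{i=1}^mI(X_i;Y_i|Y_{\setminus i})\le\Gamma(\delta).$$

Its proof combines the tensorization of the more capable order [5], [12] with the erasure argument behind the area theorem [13].

## IV. Performance Guarantees Across Channels

The main result is the following.

**Theorem 1.** Assume C1–C3. There are constants $c,C>0$, depending only on the channels, such that the following hold for $1\le p\le2$ and $0<\delta\le\frac12$.

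(a) If $W$ is less noisy than $V$, then
$$c\,\delta\le\omega_p(\delta)\le2^{2-p}\delta.$$

(b) If $W$ is not less noisy than $V$, then
$$c\max\{\Gamma(\delta),\delta^{p/2}\}\le\omega_p(\delta)\le C\,\Gamma(\delta)^{p/2}.$$
In this case $\omega_2(\delta)$ is always of order $\Gamma(\delta)$. For every $p$, $\omega_p(\delta)$ is of order $\delta^{p/2}$ if $\theta<1$, and is bounded away from zero if $\theta>1$.

**Corollary 1.**

(a) Let $1\le p<2$. If $W$ is less noisy than $V$, then $\rho_p\le2^{2-p}$. Otherwise $\rho_p=\infty$. No smaller constant is valid for all less noisy pairs.

(b) $\rho_2<\infty$ if and only if $W$ is less noisy than $V$ or $\theta<1$. In the latter case, $\rho_2\le A/(\alpha(1-\theta))$.

For absolute error, a guarantee with any constant factor thus implies a guarantee with factor $2$.

### Intuition behind the proof of Theorem 1

If $W$ is not less noisy, a message can be sent at a positive rate through $V$ while remaining hidden from $W$ [6]. Devote a fraction $\delta$ of the signal to such a message. This costs a loss of order $\delta$ and buys an information advantage of order $\delta$ per symbol.

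Let the message determine a pattern of amplitude $\epsilon$ on the remaining components. The pattern leaks only order $\epsilon^2$ per symbol through $W$, so it stays hidden for $\epsilon$ up to order $\sqrt\delta$. The observer of $Z$ recovers it exactly, while the observer of $Y$ pays order $\epsilon^p=\delta^{p/2}$. This dominates the cost of the message exactly when $p<2$. Lemma 4 shows that, when $\theta<1$, no signal produces a larger order.

That little secrecy can force much distortion was observed by Schieler and Cuff [14] for cipher systems. Here the signal must carry its own key, and both observers see all of it through their channels.

The continuum of amplitudes is essential. If $\mathbf x$ lies on a grid of step $\Delta$, then (4) gives $\mathcal U_p\le(2/\Delta)^{2-p}\,\mathcal U_2$. Hence, when $\rho_2<\infty$,
$$D_p(\mathbf x,W)\le(2/\Delta)^{2-p}\rho_2\,D_p(\mathbf x,V).$$

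## V. Comparison Without a Constant Factor

For a finitely supported signed measure $\mu$, write $\mu W=\int w_x\,d\mu(x)$.

**Theorem 2.** Under C1–C3, the following are equivalent.

1. $D_1(\mathbf x,W)\le D_1(\mathbf x,V)$ for all $\mathbf x$.
2. $D_\Lambda(\mathbf x,W)\le D_\Lambda(\mathbf x,V)$ for all $\mathbf x$ and all Lipschitz losses $\Lambda(x,\hat x)$ that are convex in $\hat x$.
3. $\|\mu V\|_1\le\|\mu W\|_1$ for all finitely supported signed measures $\mu$ on $[0,1]$.

Condition 3 is the classical comparison by testing problems [4]. The theorem shows that denoising under absolute error alone detects it, and that absolute error is the most demanding convex loss for this purpose.

## VI. Comparison in the Stochastic Setting

The denoisability of a stationary source is $\lim_mB_p(X^m|Y^m)$ [1]. All our upper bounds are proved for arbitrary finitely valued blocks. The sequence in Lemma 2(b) is typical for a finitely valued stationary ergodic source with the same denoisabilities. Consequently the theorems remain true when individual sequences are replaced by such sources.

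If $x\mapsto V_x$ is also continuous in $L_1$, they hold for the class of all stationary sources on $[0,1]$. Indeed, rounding a fixed block to a sufficiently fine grid then changes its Bayes risks arbitrarily little.

## VII. Gaussian Versus Non-Gaussian Noise

**Theorem 3.** Let $W$ add Gaussian noise of variance $\sigma^2$, and let $V$ satisfy C3.

(a) Suppose that, for some event $\mathcal E$, the function $x\mapsto V_x(\mathcal E)$ has no entire extension. Then $W$ is not less noisy than $V$ for any $\sigma>0$.

(b) If $V$ satisfies C1, there is $\sigma_0>0$ such that, for $\sigma<\sigma_0$,
$$\theta<1\qquad\text{and}\qquad\rho_2\le(1-\sigma^2/\sigma_0^2)^{-1}.$$

(c) Suppose the densities $v_x(z)$ are positive and twice continuously differentiable in $x$, and
$$\sup_{x,x'}\int\frac{(\partial_x^jv_x)^2}{v_{x'}}\le M^2<\infty,\qquad j=1,2.\tag{7}$$
Then, for all sufficiently small $\sigma$, $D_2(\mathbf x,W)\le D_2(\mathbf x,V)$ for every $\mathbf x$.

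**Corollary 2.** Let $V$ be additive Laplace, logistic or Cauchy noise of any scale, or multiplicative Gaussian or Rayleigh noise with intensities bounded away from zero. Then $\rho_p=\infty$ for every $\sigma>0$ and every $1\le p<2$. For small $\sigma$, $\omega_p(\delta)$ is of order $\delta^{p/2}$ and $\rho_2\le1+O(\sigma^2)$. In the logistic and Cauchy cases, $\rho_2\le1$ for small $\sigma$.

*Proof.* Take $\mathcal E$ to be a half-line. The Laplace distribution function is not smooth, and the logistic and Cauchy densities have complex poles. In the two multiplicative cases, $V_x((1,\infty))$ is a nonconstant entire function of the reciprocal intensity. By Liouville's theorem it is not entire in the intensity. So Theorem 3(a) and (b) apply in all cases.

A logistic or Cauchy density $f$ has $|f'|/f$, $|f''|/f$ and $f(z-x)/f(z-x')$ bounded, which gives (7). The claims now follow from Theorems 1 and 3. ∎

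## VIII. Conclusion and Future Directions

For every $p\in[1,2]$ we have characterized the pairs of channels, subject to C1–C3, for which one denoisability is bounded by a multiple of the other. The criterion is the same for all $p<2$ and changes at $p=2$. The signals responsible are coded and may have extremely small amplitude, so the results concern worst-case guarantees and not typical images.

Three questions remain open here. When $p<2$, $\theta=1$ and $W$ is not less noisy, we know that $\rho_p=\infty$, but the two bounds on $\omega_p$ need not match. Theorem 3 shows that $\rho_2\le1$ is strictly weaker than the less noisy order, and we have no single-letter description of that condition. Finally, losses with $p>2$ are not treated.

## Appendix A: Proof of Lemma 1

For $p=2$, (4) is an identity. For $p<2$, scaling gives a constant $c_p>0$ with
$$|x-x'|^p=c_p\int_0^\infty|e^{itx}-e^{itx'}|^2\,t^{-1-p}\,dt.\tag{8}$$
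For every real $c$,
$$E|e^{itX}-e^{itX'}|^2=2\operatorname{Var}(e^{itX})\le2E|e^{itX}-e^{itc}|^2.$$
Integrating proves the left inequality in (4).

The right inequality follows from a known interpolation argument (cf. [15]). Let $P$ be the law of $X$, and set
$$Lf(x)=\tfrac12E[f(x,X')-f(X',x)].$$
As a map from $L_q(P\times P)$ to $L_q(P)$, this has norm at most $1$ for $q=1$. Its adjoint sends $g$ to $\frac12(g(x)-g(x'))$, so its norm is at most $2^{-1/2}$ for $q=2$. By the Riesz–Thorin theorem, its norm for $q=p$ is at most $2^{1/p-1}$. Taking $f(x,x')=x-x'$ gives $E|X-EX|^p\le2^{1-p}E|X-X'|^p$.

For (5), we have $I(X;Y)\le E\,\mathrm{KL}(W_X\|W_{EX})\le A\operatorname{Var}X$. Pinsker's inequality and the triangle inequality give
$$I(X;Y)\ge2E\,\mathrm{TV}(W_X,PW)^2\ge\tfrac12E\,\mathrm{TV}(W_X,W_{X'})^2\ge\alpha\operatorname{Var}X.$$

For (6), apply (4) to the posterior:
$$\mathcal U_p(X|Y)\ge\frac12\sum_{x,x'}P(x)P(x')|x-x'|^p\int\frac{w_xw_{x'}}{PW}.$$
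By Cauchy–Schwarz and Jensen, the integral is at least
$$\Big(\int\sqrt{w_xw_{x'}}\Big)^2\ge e^{-\mathrm{KL}(W_x\|W_{x'})}\ge e^{-A}.$$
Finally, $\frac12E|X-X'|^p\ge\operatorname{Var}X\ge I(X;Y)/A$. ∎

## Appendix B: Proof of Lemma 2

(a) Let $X^m$ be a uniformly chosen $m$-block of $x^n$. An estimator of any one $X_j$ from $Y^m$ defines a sliding window rule of order $m$. Conversely, a rule of order $k$ can be used at all but $2k$ positions of the block. Accounting for the ends of $x^n$,
$$D_{p,m}(x^n,W)-O(m/n)\le B_p(X^m|Y^m)\le D_{p,k}(x^n,W)+\frac{2k}m+O(m/n).$$
Hence $D_p(\mathbf x,W)=\lim_m\limsup_nB_p(X^m|Y^m)$, and likewise for $V$. If $D_p(\mathbf x,V)<\delta$, then for each large $m$ we have $B_p(X^m|Z^m)\le\delta$ for all large $n$. The claim follows.

(b) By C3, choose $x',x''$ and an event $\mathcal E$ with $V_{x'}(\mathcal E)\ne V_{x''}(\mathcal E)$. Take a prime $\ell\ge2m+4$, and put
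$$r=\lfloor(\ell-2)/m\rfloor,\qquad\kappa=rm/\ell\ge\tfrac12.$$
Form a frame of length $\ell$ from $r$ independent copies of $X^m$, then one $x'$, then $x''$ in all remaining positions.

Concatenate independent frames, and let $\tilde{\mathbf X}$ be the stationary ergodic process obtained by a uniform shift $J$ modulo $\ell$. By the law of large numbers, almost every realization $\mathbf x$ has window frequencies converging to those of $\tilde{\mathbf X}$. The alphabet is finite, so
$$D_p(\mathbf x,W)=\lim_k\mathcal U_p(\tilde X_0|Y_{-k}^k),$$
and likewise for $V$.

For $k\ge m$, independence of the blocks gives
$$\mathcal U_p(\tilde X_0|Y_{-k}^k,J)=\kappa B_p(X^m|Y^m),$$
and likewise for $V$. Revealing $J$ can only help, which proves both lower bounds.

It remains to recover $J$ from $Z$. The probabilities of $\{Z_j\in\mathcal E\}$ at the $\ell$ positions of a frame form a nonconstant vector. Since $\ell$ is prime, its cyclic shifts are distinct. The frequencies of $\mathcal E$ in $Z_{-k}^k$ along the residue classes modulo $\ell$ converge to the shift determined by $J$. Thus $J$ can be estimated with error probability tending to zero, which proves equality for $V$. ∎

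## Appendix C: Proof of Lemma 3

Choose
$$I(U;Y|Q)<R_1<R<R_2<I(U;Z|Q).$$
Fix sequences $q^m$ in the support of $Q$ whose empirical laws tend to $P_Q$. Let $(\bar U_i,\bar X_i,\bar Y_i,\bar Z_i)$ be independent over $i$, with the law of $(U,X,Y,Z)$ given $Q=q_i$.

Let $\imath_Y$ and $\imath_Z$ be the information densities of $(\bar U^m,\bar Y^m)$ and $(\bar U^m,\bar Z^m)$. Each is a sum of independent integrable terms with finitely many possible laws. Therefore, in probability,
$$\imath_Y/m\to I(U;Y|Q),\qquad\imath_Z/m\to I(U;Z|Q).$$

Draw $N=\lceil e^{mR}\rceil$ independent codewords with the law of $\bar U^m$. Given the codebook, choose a codeword $U^m$ uniformly, and draw the $X_i$ independently from $P_{X|Q=q_i,U=U_i}$.

*The channel $V$.* Decode to the unique codeword whose information density with $Z^m$ exceeds $mR_2$. Averaged over codebooks, the error probability is at most
$$\Pr(\imath_Z\le mR_2)+Ne^{-mR_2}\to0.$$
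Then estimate $X_i$ by the Bayes response to $q_i$ and the decoded $U_i$. This gives
$$E_{\rm code}\,B_p(X^m|Z^m)\le\mathcal U_p(X|Q,U)+o(1).\tag{9}$$

*The channel $W$.* We use the soft covering argument (see [16]) on $T=(X_i,Y^m)$, for each fixed $i$. Let $f(t|u^m)$ be its density given the codeword. Let $\bar f$ be the density of $(\bar X_i,\bar Y^m)$, and put $\imath=\log(f/\bar f)$. Given the codebook, the density of $T$ is the average of $f(t|u^m)$ over the codewords.

Split $f$ according to whether $\imath\le mR_1$. At each $t$, the codebook average of the first part has variance at most $e^{mR_1}\bar f(t)^2/N$. The second part has expected integral $\Pr(\imath>mR_1)$. Hence
$$E_{\rm code}\|P_T-\bar f\|_1\le\sqrt{e^{mR_1}/N}+2\Pr(\imath>mR_1).$$
Now $\imath$ is obtained from $\imath_Y$ by replacing its $i$th term with the information density of $(\bar U_i,\bar X_i)$. So $\imath-\imath_Y$ is almost surely finite and has one of finitely many laws. The right side therefore tends to zero uniformly in $i$.

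The loss is bounded by $1$, so the Bayes risk is $1$-Lipschitz in the joint law of $(X_i,Y^m)$. Thus
$$B_p(X^m|Y^m)\to\mathcal U_p(X|Q,Y)$$
in probability over the codebook. By (9) and Markov's inequality, the required bound for $V$ holds with probability bounded away from zero. Some codebook satisfies both bounds. ∎

## Appendix D: Proof of Lemma 4

Put $T_i=(Y^{i-1},Z_{i+1}^m)$. Replacing one output at a time gives, for any auxiliary $U$ and any two channels,
$$I(U;Y^m)-I(U;Z^m)=\sum_{i=1}^m\big[I(U;Y_i|T_i)-I(U;Z_i|T_i)\big].\tag{10}$$
When $U=X^m$, it may be replaced by $X_i$ in the $i$th term.

Write $u_i=I(X_i;Y_i|Y_{\setminus i})$ and $u=\frac1m\sum_iu_i$. Mutual information is concave in the input law, so conditioning on more of the other outputs decreases $I(X_i;Y_i|\cdot)$. The chain rule then gives, for every $S\subseteq\{1,\ldots,m\}$,
$$I(X^m;Y_S|Y_{S^c})\ge\sum_{i\in S}u_i.\tag{11}$$

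Extend $\Gamma$ to negative arguments by (2), with $\sup\emptyset=-\infty$. It remains concave and nondecreasing, so it has a supporting line of slope $\lambda\ge0$ at $\delta$. Consequently every input $X$ satisfies
$$(1-\lambda)I(X;Y)+\lambda I(X;Z)\le b,\qquad b=\Gamma(\delta)-\lambda\delta.\tag{12}$$

*Case $\lambda\le1$.* By subadditivity of mutual information over a memoryless channel,
$$(1-\lambda)I(X^m;Y^m)+\lambda I(X^m;Z^m)\le mb.$$
Together with (11) and the hypothesis, this gives $mu\le I(X^m;Y^m)\le m(b+\lambda\delta)$.

*Case $\lambda>1$.* Let $\tilde Y^m$ be $Y^m$ with each component erased independently with probability $1/\lambda$. Then (12) reads $I(X;Z)-I(X;\tilde Y)\le b/\lambda$. Applying (10) to these two channels gives
$$I(X^m;Z^m)-I(X^m;\tilde Y^m)\le mb/\lambda.$$
Averaging (11) over the erased set gives
$$mu/\lambda\le I(X^m;Y^m)-I(X^m;\tilde Y^m)\le m\delta+mb/\lambda.$$

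In both cases $u\le b+\lambda\delta=\Gamma(\delta)$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

### A. The less noisy case

We first recall the $\chi^2$ comparison of [7], in the form
$$E\big(E[F|Z]\big)^2\le E\big(E[F|Y]\big)^2\tag{13}$$
for finitely valued $(F,X)$ with $F$ real. To verify it, assume $EF=0$, and take $U\in\{-1,1\}$ with $E[U|X]=tE[F|X]$ for small $t$. Then
$$I(U;Y)=\tfrac12t^2E\big(E[F|Y]\big)^2+O(t^4),$$
and similarly for $Z$. Letting $t\to0$ proves (13). Conditioning on $T_i$ and replacing one output at a time extends it to blocks.

Let $\mathcal R(T)$ be the expected $p$th power of the distance between two independent draws from the posterior of $X_0$ given $T$. Apply the block form of (13) to $F=\cos tX_0$ and $F=\sin tX_0$, and integrate using (8). For $p=2$, take $F=X_0$ instead. This gives $\mathcal R(Y_{-k}^k)\le\mathcal R(Z_{-k}^k)$. By (4),
$$\mathcal U_p(X_0|Y_{-k}^k)\le2^{1-p}\mathcal R(Y_{-k}^k)\le2^{1-p}\mathcal R(Z_{-k}^k)\le2^{2-p}\,\mathcal U_p(X_0|Z_{-k}^k).$$
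Thus $\rho_p\le2^{2-p}$.

For the lower bound, take $X$ uniform on $\{0,\delta^{1/p}\}$. Lemma 2(b) and (6) give $\omega_p(\delta)\ge e^{-A}\delta/8$.

### B. The upper bound in Theorem 1(b)

By (5),
$$I(X^m;Y^m)-I(X^m;Z^m)\le I(X^m;Y^m|Z^m)\le\sum_iI(X_i;Y_i|Z^m)\le mA\,B_2(X^m|Z^m).\tag{14}$$
Suppose $B_p(X^m|Z^m)\le\delta$. Then (1), (14), (5) and Lemma 4 give
$$B_2(X^m|Y^m)\le\frac1m\sum_i\mathcal U_2(X_i|Y_{\setminus i})\le\frac{\Gamma(A\delta)}\alpha.$$
By (1), Lemma 2(a) and continuity of $\Gamma$, for every $\delta>0$,
$$\omega_p(\delta)\le\big(\Gamma(A\delta)/\alpha\big)^{p/2}.\tag{15}$$
Now apply (3).

### C. The lower bounds in Theorem 1(b)

Choose $(U^*,X^*)$ with $s=I(U^*;Z)-I(U^*;Y)>0$. Let $(Q^\circ,X^\circ)$ be any pair satisfying
$$I(X^\circ;Y|Q^\circ)-I(X^\circ;Z|Q^\circ)\le s\delta.\tag{16}$$
Let $(Q,U,X)$ equal $(*,U^*,X^*)$ with probability $\delta$, where $*$ is a new symbol. Otherwise let it equal $(Q^\circ,X^\circ,X^\circ)$. Then
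$$I(U;Z|Q)-I(U;Y|Q)\ge\delta s-(1-\delta)s\delta>0,$$
$$\mathcal U_p(X|Q,U)\le\delta/2,\qquad\mathcal U_p(X|Q,Y)\ge\tfrac12\,\mathcal U_p(X^\circ|Q^\circ,Y).$$
Lemmas 3 and 2(b), with $\eta\downarrow0$, yield
$$\omega_p(\delta)\ge\tfrac14\,\mathcal U_p(X^\circ|Q^\circ,Y).$$

Using (6) and optimizing subject to (16) gives
$$\omega_p(\delta)\ge\frac{e^{-A}}{4A}\,\Gamma(s\delta).$$
Alternatively, take $Q^\circ$ constant and $X^\circ$ uniform on $\{0,\epsilon\}$, where $\epsilon^2=\min(1,4s\delta/A)$. Then (5) implies (16), and (6) gives $\omega_p(\delta)\ge e^{-A}\epsilon^p/16$. With (3), these are the two lower bounds.

### D. The remaining assertions

If $\theta<1$, then (2) gives $\Gamma(\delta)\le\delta/(1-\theta)$. If $\theta>1$, then $\Gamma(0)>0$. This completes Theorem 1. It also gives the dichotomy in Corollary 1(a) and, by (15), the bound in Corollary 1(b).

Suppose $\theta\ge1$, and fix $\eta>0$. Some nonconstant $X$ has $I(X;Y)-I(X;Z)\le\eta I(X;Y)$. Time sharing it with a constant input shows that $\Gamma(\delta)\ge\delta/\eta$ for small $\delta$. Hence $\Gamma(\delta)/\delta\to\infty$, and $\rho_2=\infty$ unless $W$ is less noisy.

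For sharpness of $2^{2-p}$, let $0<\eta,r<\frac12$. From the input $x$, draw a bit $H$ with mean $\eta+(1-2\eta)x$. Let $W$ erase this bit with probability $4r(1-r)$, and let $V$ flip it with probability $r$. Conditions C1–C3 hold. The strong data processing inequality for the binary symmetric channel (see [17]) gives
$$I(U;Z)\le(1-2r)^2I(U;H)=I(U;Y),$$
so $W$ is less noisy. For $X$ uniform on $\{0,1\}$,
$$\mathcal U_p(X|Y)\ge2^{2-p}r(1-r),\qquad\mathcal U_p(X|Z)\le r+\eta.$$
Apply Lemma 2(b), and let $\eta\to0$ and then $r\to0$. ∎

## Appendix F: Proof of Theorem 2

*3 ⇒ 2.* Condition 3 says that
$$E\big|E[F|Z]\big|\le E\big|E[F|Y]\big|$$
for all finitely valued $(F,X)$. Like (13), this extends to blocks by replacing one output at a time.

We decompose the loss into binary decisions, as in the mixture representations of [18]. A convex Lipschitz function $\varphi$ on $[0,1]$ has minimum $\varphi(0)+\int_0^1\min(\varphi'(t),0)\,dt$. Let $F_t$ be the right derivative of $\Lambda(X_0,\cdot)$ at $t$. The Bayes risk given $T$ is then
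$$E\Lambda(X_0,0)+\frac12\int_0^1\Big(EF_t-E\big|E[F_t|T]\big|\Big)\,dt.$$
This is no larger for $T=Y_{-k}^k$ than for $T=Z_{-k}^k$.

*2 ⇒ 1* is immediate.

*1 ⇒ 3.* Suppose $\|\mu V\|_1>\|\mu W\|_1$, with $|\mu|$ normalized to be a probability measure. Draw $X_0\sim|\mu|$, and let $H=\mathbf 1\{\mu(\{X_0\})>0\}$. Then
$$e_W:=\mathcal U_1(H|Y_0)=\tfrac12(1-\|\mu W\|_1)>\mathcal U_1(H|Z_0)=:e_V.$$

Consider the block consisting of $X_0$ followed by $N$ copies of $\epsilon H$. Its total Bayes loss through $V$ is at most $1+N\epsilon e_V$. By C1 and Pinsker's inequality,
$$\mathrm{TV}(W_\epsilon^{\otimes N},W_0^{\otimes N})\le\epsilon\sqrt{NA}.$$
So the $N$ additional outputs reduce the error probability for $H$ by at most this amount. The total loss through $W$ is therefore at least $N\epsilon(e_W-\epsilon\sqrt{NA})$.

Take $\epsilon=N^{-3/4}$, so that $N\epsilon\to\infty$ and $\epsilon\sqrt N\to0$. For large $N$ the loss through $W$ is the larger one. Lemma 2(b) then contradicts condition 1. ∎

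## Appendix G: Proof of Theorem 3

Let $G_\gamma$ denote the input plus independent Gaussian noise of variance $1/\gamma$ in each component. This channel satisfies C1 with $A=\gamma/2$. The I-MMSE formula [19] states that
$$I(X^m;G_\gamma)=\frac m2\int_0^\gamma B_2(X^m|G_t)\,dt.$$
The integrand is nonincreasing. Thus, for $0\le\gamma'<\gamma$, with $G_0$ uninformative,
$$I(X^m;G_\gamma)-I(X^m;G_{\gamma'})\ge\frac{m(\gamma-\gamma')}2B_2(X^m|G_\gamma).\tag{17}$$

### A. Proof of (a)

Suppose $W$ is less noisy. Given a finitely supported signed measure $\mu$, choose an input law $P\gg\mu$ with $P(\{0\})\ge\frac12$, and put $F=\frac{d\mu}{dP}(X)$. By Cauchy–Schwarz and (13),
$$\Big(\int V_x(\mathcal E)\,d\mu\Big)^2\le E\big(E[F|Z]\big)^2\le\int\frac{(\mu W)^2}{PW}\le2\int\frac{(\mu W)^2}{w_0}.$$
So $\mu W\mapsto\int V_x(\mathcal E)\,d\mu$ is a bounded linear functional on a subspace of $L_2(1/w_0)$. By the Riesz theorem there is $g\in L_2(w_0)$ with
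$$V_x(\mathcal E)=\int g(y)\,e^{(xy-x^2/2)/\sigma^2}w_0(y)\,dy,\qquad x\in[0,1].$$
The right side is entire in $x$, a contradiction. ∎

### B. Proof of (b)

Let $A_V$ be the constant in C1 for $V$. Then
$$\eta:=\sup_{x,x'}\mathrm{TV}(V_x,V_{x'})\le\sqrt{1-e^{-A_V}}<1.$$
This coefficient bounds the contraction of mutual information by $V$ (see [17]), so $I(Y;Z)\le\eta I(Y;X)$. By the upper bound in (5), applied to $V$, and by (17),
$$I(X;Z)=I(Y;Z)+I(X;Z|Y)\le\eta I(X;Y)+A_V\,\mathcal U_2(X|Y)\le(\eta+2A_V\sigma^2)I(X;Y).$$
Put $\sigma_0^2=(1-\eta)/(2A_V)$. Then $\theta<1$ for $\sigma<\sigma_0$, and $\theta\le1$ at $\sigma_0$.

Write $\gamma=\sigma^{-2}$ and $\gamma_0=\sigma_0^{-2}$. By (10), $I(X^m;Z^m)\le I(X^m;G_{\gamma_0})$. Combining this with (17) and (14) gives
$$(\gamma-\gamma_0)B_2(X^m|G_\gamma)\le\gamma B_2(X^m|Z^m).$$
Lemma 2(a) completes the proof. ∎

### C. Proof of (c)

Let $Y,Y'$ be conditionally independent copies of $G_\gamma$. We claim that, for all large $\gamma$, every input $X$ and every side information $S$ satisfy
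$$I(T;Z)\le I(T;Y),\qquad T=(S,Y').\tag{18}$$
Write $\mu,\tau$ for the mean and variance of $X$, and $\mu_T,\tau_T$ for their conditional versions. Let $\beta=\operatorname{Var}\mu_T$.

*Step 1: $E\tau_T^2\le4\beta$ for $\gamma>1$.* Realize $Y'$ as the sufficient statistic of conditionally independent observations $G_{\gamma-1}$ and $G_1$. Condition on $(S,G_{\gamma-1})$, and let $\pi$ be the resulting law of $X$, with variance $r$.

Put $f(x)=(x-E_\pi X)^2$, so that $\tau_T\le E_\pi[f(X)|G_1]$. The unit-variance Gaussian densities $\phi_x$ satisfy
$$\int\frac{\phi_x\phi_{x'}}{\phi_{x''}}=e^{(x-x'')(x'-x'')}\le e.$$
By convexity of $t\mapsto1/t$,
$$E_\pi\tau_T^2\le\sum_{x,x'}\pi(x)\pi(x')f(x)f(x')\int\frac{\phi_x\phi_{x'}}{\sum_{x''}\pi(x'')\phi_{x''}}\le er^2.$$
Comparison with the best linear estimator gives $\operatorname{Var}_\pi\mu_T\ge r^2/(1+r)\ge\frac45r^2$. Averaging over the conditioning proves Step 1.

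*Step 2: $I(T;Z)\le K\beta$, where $K=13M^2$.* Expand $v_x$ around $\mu_T$ and around $\mu$. By (7), Taylor's formula and Minkowski's inequality, for every $x'$,
$$\|P_{Z|T}-P_Z\|_{L_2(1/v_{x'})}\le M\big(|\mu_T-\mu|+\tfrac12\tau_T+\tfrac12\tau\big).$$
By convexity, the square of the right side bounds $\chi^2(P_{Z|T}\|P_Z)$, and hence the relative entropy. Also, since $\beta\le\frac14$,
$$\tau^2=(\beta+E\tau_T)^2\le\tfrac12\beta+2E\tau_T^2.$$
Step 1 now gives $I(T;Z)\le3M^2\big(\beta+\frac14E\tau_T^2+\frac14\tau^2\big)\le K\beta$.

*Step 3: inputs of small variance.* Suppose $\tau\le\tau_0:=e^{-8K}/(4K)$ and $\gamma\ge4K$. Treating $|t|\ge8K$ and $|t|<8K$ separately,
$$\log Ee^{t(X-\mu)}\le\min\{|t|,\tfrac12\tau t^2e^{|t|}\}\le\frac{t^2}{8K}.$$
Thus $\log Ee^{t(Y-\mu)}\le t^2/(4K)$. The variational formula for relative entropy gives
$$I(T;Y)\ge E\sup_t\Big\{t(\mu_T-\mu)-\frac{t^2}{4K}\Big\}=K\beta.$$
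With Step 2, this proves (18) for these inputs.

*Step 4: the remaining inputs.* Since $I(T;Z)\le I(X;Z)$ and $I(T;Y)\ge I(Y';Y)$, it suffices to show that $I(Y';Y)>I(X;Z)$. We do so on the weakly compact set of all Borel laws $P$ on $[0,1]$ with variance at least $\tau_0$.

The quantity $I(Y';Y)$ is lower semicontinuous in $P$ and nondecreasing in $\gamma$. As $\gamma\to\infty$, $(Y',Y)$ converges in law to $(X,X)$. Its limit is therefore at least $H(X)$, which we take to be infinite for nondiscrete $X$.

On the other side, $I(X;Z)$ is finite by (7). It is strictly less than $H(X)$, because the densities are positive and $X$ is nonconstant. It is also upper semicontinuous, since
$$I(X;Z)=\int\mathrm{KL}(V_x\|V_0)\,dP(x)-\mathrm{KL}(PV\|V_0).$$
Here the integrand is continuous because $x\mapsto v_x/v_0$ is continuous in $L_2(V_0)$, and the last divergence is lower semicontinuous.

The sets $\{P:I(Y';Y)>I(X;Z)\}$ are thus open, increase with $\gamma$, and cover a compact set. One of them contains it. This proves (18).

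*Step 5: blocks.* Apply (10) with $U=Y'^m$. In its $i$th term, use (18) conditionally on $T_i$, with $S=Y'_{\setminus i}$. We obtain $I(Y'^m;Z^m)\le I(Y'^m;Y^m)$. Subtracting both sides from $I(Y'^m;X^m)$ gives
$$I(X^m;Y'^m|Y^m)\le I(X^m;Y'^m|Z^m).$$
The pair $(Y^m,Y'^m)$ is equivalent to $G_{2\gamma}$. So by (17), the left side is at least $\frac{m\gamma}2B_2(X^m|G_{2\gamma})$. By (14), the right side is at most $\frac{m\gamma}2B_2(X^m|Z^m)$. Lemma 2(a), with $\sigma^2=1/(2\gamma)$, completes the proof. ∎
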